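# Asymptotic Normality of Network Difference-in-Differences from One Covariance Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the asymptotic normality theorem of Xiao and Sun (2025) for doubly robust difference-in-differences estimation under network interference. The existing argument verifies $\psi$-dependence, invokes the network central limit theorem of Kojevnikov, Marmer and Song (2021), and imports another covariance bound for the first stage. We replace all three steps by one elementary covariance inequality and one Stein identity. No truncation or fourth-order estimate is needed, so one dependence condition disappears and any moment above the third suffices. The theorem is false as printed, as our counterexamples show. We therefore prove it with its centering and conditions corrected, both for the original estimator and for a normalized estimator of the original target.

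## 1 Introduction

Difference-in-differences (DID) designs on a single network produce dependent observations, because treatments and shocks travel along links. Xiao and Sun (2025), henceforth XS, study such designs by combining the doubly robust score of Sant'Anna and Zhao (2020) with the approximate neighborhood interference model of Leung (2022) and Leung and Loupos (2024). Their main result, Theorem 1, asserts that the resulting estimator is asymptotically normal.

Their proof approximates each score by a local function of the shocks, deduces $\psi$-dependence, and applies the central limit theorem of Kojevnikov et al. (2021). Most of the work lies in that theorem, which rests on covariance inequalities obtained by truncation and on separate third- and fourth-order estimates. A further lemma of Leung and Loupos (2024) controls the estimated propensity score. Later studies, including Zhang et al. (2026) and Wu and Xiao (2026), rely on the same central limit theorem. Jiang et al. (2025) offer a martingale approach under different conditions on the influence of individual shocks, and Lu et al. (2026) treat near-epoch dependent sequences by exchangeable pairs.

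We keep the local approximation and replace everything after it. To bound the covariance between a local quantity and a Lipschitz function of a sum, we approximate *each summand at its own radius*, half its distance from that quantity, and add the summands from the farthest to the nearest. The resulting inequality, Lemma 2, bounds every term in Stein's identity and also the propensity remainder. The proof uses only textbook facts: the Hölder, Jensen and Chebyshev inequalities, Slutsky's lemma, and Lévy's continuity theorem.

Several ingredients are borrowed. The split into near and far terms and the differential equation for the characteristic function go back to Stein (1972), Tikhomirov (1980) and Bolthausen (1982). Barbour et al. (1989) avoid fourth moments under exact local dependence. Telescoping inside a covariance appears in Rio (1995) and Dedecker (1998), and Lemma 2 has the form of a quasi-association inequality (Bulinski and Suquet, 2001). Approximation by conditional expectations is standard for near-epoch dependence (Jenish and Prucha, 2012). The counting of triples follows Kojevnikov et al. (2021). The construction in Lemma 1 and the conditioning on treatments follow Leung and Loupos (2024) and XS.

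The printed statement cannot be proved literally. Its estimator converges to a different quantity from the stated target, two conditions are misstated, and its proof uses hypotheses that are not listed. We identify each change where it occurs.

Sections 2–4 describe the model, the estimands and the estimators. Section 5 states the theorem, and Section 6 concludes. Appendix A contains the complete proof and Appendix B the counterexamples.

## 2 Problem Setup

As in XS, the analysis is conditional on the covariates and the network, which we treat as nonrandom. The units are $1,\dots,n$, and $\ell(i,j)\in\{0,1,\dots,\infty\}$ is their path distance. Write

$$
\mathcal N(i,r)=\{j:\ell(i,j)\le r\},\qquad n(i,r)=|\mathcal N(i,r)|,\qquad \mathcal N^\partial(i,s)=\{j:\ell(i,j)=s\}.
$$

Unit $i$ carries shocks $\omega_i=(\varepsilon_i,\nu_i)$, where $\varepsilon_i$ collects the outcome shocks of both periods. The second-period treatment vector $\boldsymbol D\in\{0,1\}^n$ is a function of $\boldsymbol\nu$. The outcome change is

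$$
\Delta Y_i=Y_{i2}-Y_{i1}=h_i(\boldsymbol D,\boldsymbol\varepsilon).
$$

The exposure $G_i$ summarizes the treatments of other units, and $Y_{i2}=Y_{i2}(D_i,G_i)$.

Fix an exposure level $g$ and a subpopulation $\mathcal M_n$ of size $m_n$. Sums over units run over $\mathcal M_n$ unless limits are shown. For $d\in\{0,1\}$ let

$$
I_{di}=\mathbf 1\{D_i=d,\ G_i=g\},\qquad \pi_{di}=\mathbb E I_{di},\qquad \mu_{di}=\mathbb E[\Delta Y_i\mid I_{di}=1].
$$

XS denote the last two by $p_{dg}(i,\boldsymbol X,\boldsymbol A)$ and $\Delta\mu_{dg}(i,\boldsymbol X,\boldsymbol A)$. The direct average treatment effect on the treated is

$$
\tau^{DATT}(g)=\frac1{m_n}\sum_i\tau_i,\qquad \tau_i=\mathbb E[Y_{i2}(1,g)-Y_{i2}(0,g)\mid I_{1i}=1].
$$

## 3 Identification of DATT

The identifying assumptions are those of XS.

**Assumption 1 (Locality of Exposure Mapping).** For a fixed integer $K$, the exposure $G_i$ is a function of the treatments in $\mathcal N(i,K)$.

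**Assumption 2 (No Anticipation).** $Y_{i1}=Y_{i1}(0,0)$.

**Assumption 3 (Network Conditional Parallel Trends).** For $i\in\mathcal M_n$, the mean $\mathbb E[Y_{i2}(0,g)-Y_{i1}(0,0)\mid I_{di}=1]$ is the same for $d=0$ and $d=1$.

We treat two scores at once by writing

$$
\Psi_i(\pi,\mu)=b_i(\mu_{1i}-\mu_{0i})+\sum_{d=0}^1a_{di}I_{di}(\Delta Y_i-\mu_{di}),\tag{1}
$$

with the following weights and targets.

| Score | $b_i$ | $a_{1i}$ | $a_{0i}$ | Target $\tau^*$ |
|---|---|---|---|---|
| Original | $I_{1i}$ | $1$ | $-\pi_{1i}/(1-\pi_{1i})$ | $m_n^{-1}\sum_i\pi_{1i}\tau_i$ |
| Normalized | $1$ | $1/\pi_{1i}$ | $-1/\pi_{0i}$ | $\tau^{DATT}(g)$ |

The first row gives exactly the score of XS,

$$
\Big(I_{1i}-\frac{\pi_{1i}I_{0i}}{1-\pi_{1i}}\Big)(\Delta Y_i-\mu_{0i}).
$$

The second is the augmented inverse probability weighted score of Robins et al. (1994), used on networks by Leung and Loupos (2024), applied here to $\Delta Y_i$.

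**Proposition 1.** *Under Assumptions 1–3, if $0<\pi_{di}<1$, then $m_n^{-1}\sum_i\mathbb E\Psi_i(\pi,\mu)=\tau^*$ for both scores.*

Thus the original score weights $\tau_i$ by $\pi_{1i}$. This factor is missing from Proposition 3 and Theorem 1 of XS.

## 4 Estimation

Let $\hat\pi$ and $\hat\mu$ be first-stage estimates, for instance the graph neural network estimates of XS. For either score define

$$
\hat\tau=\frac1{m_n}\sum_i\Psi_i(\hat\pi,\hat\mu),\qquad 
\sigma_n^2=\operatorname{Var}\Big(\frac1{\sqrt{m_n}}\sum_i\Psi_i(\pi,\mu)\Big).
$$

For the original score these are the Network DR-DID estimator of XS and their $\sigma_n^2$. We write $\hat a_{di}$ for $a_{di}$ evaluated at $\hat\pi$.

## 5 Asymptotic Theory

### 5.1 Limiting distribution

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$ or on the units. The value of $C$ may change between occurrences.

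**Assumption 4 (Approximate Neighborhood Interference).** For every unit $i$ and real $r\ge0$ there are functions $D_i^r=D_i^r(\boldsymbol\nu)\in\{0,1\}$ and $h_i^r(\boldsymbol d,\boldsymbol\varepsilon)$, involving only coordinates in $\mathcal N(i,r)$, such that

$$
\mathbb E|D_i-D_i^r|\le\eta_n(r),\qquad 
\mathbb E\big[|\Delta Y_i-h_i^r(\boldsymbol D,\boldsymbol\varepsilon)|\mid\boldsymbol D\big]\le2\gamma_n(r),
$$

$$
|h_i^r(\boldsymbol d,\boldsymbol\varepsilon)-h_i^r(\boldsymbol d',\boldsymbol\varepsilon)|\le\Lambda_n(i,r)\sum_{j\in\mathcal N(i,r)}|d_j-d_j'|.
$$

Both $\gamma_n(r)$ and $\eta_n(r)$ tend to zero as $r\to\infty$.

This combines Assumptions 4 and 9 of XS, differenced over the two periods.

**Assumption 5 (Moments and Overlap).** For some $p>3$ and all $i\in\mathcal M_n$, we have $\mathbb E[|\Delta Y_i|^p\mid\boldsymbol D]\le C$ and $c\le\pi_{di}\le1-c$.

**Assumption 6 (First-Stage Rates).**

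(a) $m_n^{-1}\sum_i(\hat\pi_{di}-\pi_{di})^2=o_p(1)$ for $d=0,1$.

(b) $m_n^{-1}\sum_i[\Psi_i(\hat\pi,\hat\mu)-\Psi_i(\hat\pi,\mu)]=o_p(n^{-1/2})$.

The dependence condition uses the following quantities from XS, with $\mathcal N(k,-1)=\emptyset$ and an empty maximum equal to zero:

$$
\delta_n^\partial(s;\alpha)=\frac1n\sum_{i=1}^n|\mathcal N^\partial(i,s)|^\alpha,\qquad
\Delta_n(s,v;\alpha)=\frac1n\sum_{i=1}^n\max_{k\in\mathcal N^\partial(i,s)}|\mathcal N(i,v)\setminus\mathcal N(k,s-1)|^\alpha,
$$

$$
c_n(s,v;1)=\inf_{\alpha>1}\Delta_n(s,v;\alpha)^{1/\alpha}\,\delta_n^\partial\Big(s;\frac\alpha{\alpha-1}\Big)^{1-1/\alpha},
$$

$$
\psi_n(2r)=\max_{1\le i\le n}\Big(\gamma_n(r)+\eta_n(r)\big[1+n(i,K)+\Lambda_n(i,r)\,n(i,r)\big]\Big).
$$

For integers $s\ge0$ put

$$
\theta_n(s)=\begin{cases}1,&s\le4K,\\ \psi_n\big(\tfrac{s-1}2\big),&s>4K,\end{cases}
\qquad
\kappa_n(s)=\begin{cases}1,&s=0,\\ \gamma_n\big(\tfrac{s-1}2\big),&s>0.\end{cases}\tag{2}
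$$

These control how well a score, or an outcome given $\boldsymbol D$, can be approximated from the shocks at distance less than $s/2$.

**Assumption 7 (Weak Dependence).** For some integers $v_n\ge0$,

$$
\frac1{\sqrt n}\sum_{s\ge0}c_n(s,v_n;1)\,\theta_n(s)^{1-3/p}+n\,\theta_n(v_n)^{1-2/p}\longrightarrow0,\tag{3}
$$

$$
\limsup_{n\to\infty}\sum_{s\ge0}\delta_n^\partial(s;2)^{1/2}\kappa_n(s)^{1-2/p}<\infty.\tag{4}
$$

The last assumption records what the proof in XS uses without listing it.

**Assumption S (Standing Conditions).**

(a) The $\omega_i$ are independent across units.

(b) Each $\hat\pi_{di}$ is a function of $\boldsymbol D$ with values in $[c,1-c]$. Given $\boldsymbol D$, the $\varepsilon_i$ are independent.

(c) $\mathbb E[\Delta Y_i\mid\boldsymbol D]=\mu_{di}$ on $\{I_{di}=1\}$. For the original score this is required only for $d=0$.

(d) $m_n\sigma_n^2\ge cn$ for large $n$.

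XS use (a) for the independence claim in their Lemma 1. They use (b) and (c) when bounding their remainder $R_1$ by conditional covariances. That step also needs the outcome bounds of Assumptions 4 and 5 to hold given $\boldsymbol D$, as written above. Condition (d) is the nondegeneracy behind their use of powers of $n$ in place of powers of the variance.

**Theorem 1.** *Under Assumptions 1–7 and S, for either score,*

$$
\sigma_n^{-1}\sqrt{m_n}\,(\hat\tau-\tau^*)\xrightarrow{d}\mathbf N(0,1).
$$

*The conclusion also holds if $\theta_n,\kappa_n$ in Assumption 7 are replaced by any other sequences with the approximation properties stated in Lemma 1.*

The normalized estimator is therefore asymptotically normal around $\tau^{DATT}(g)$. The original estimator has the same standard normal limit around $\tau^{DATT}(g)$ exactly when $\sum_i(1-\pi_{1i})\tau_i=o(\sigma_n\sqrt{m_n})$.

### 5.2 Relation to the printed statement

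**Conditions removed.** We use neither Assumption 7(a) of XS nor the fourth-order case $k=2$ of their Assumption 7(b), and $p>3$ replaces $p>4$. The first term of (3) is their case $k=1$, and (4) is their summability condition. Their requirement $n^{3/2}\theta_n(v_n)^{1-1/p}\to0$ makes the second term of (3) vanish, because $1-2/p\ge\frac23(1-1/p)$ when $p\ge4$.

**Corrections.** Apart from the conditions made explicit above, we make three.

1. *Centering and scale.* The original estimator is centered at $\tau^*$; see Example 1(a). The printed factor $\sigma_n^{-1/2}$ should be $\sigma_n^{-1}$, as in the appendix of XS.

2. *Outcome regression.* XS assume in their Assumption 6(c) that the remainder due to $\hat\mu$ is negligible. Our Assumption 6(b) says this for the actual remainder. For the original score its summand is
$$
\frac{\hat\pi_{1i}\mathbf 1\{G_i=g\}-I_{1i}}{1-\hat\pi_{1i}}\,(\hat\mu_{0i}-\mu_{0i}).
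$$
The printed version omits the indicator multiplying $\hat\pi_{1i}$ and uses one treatment index throughout. It is insufficient by Example 1(b). The correct version is demanding for this score, whose weights balance only if $1-\pi_{1i}$ is replaced by $\pi_{0i}$. Our proof covers that replacement without change.

3. *Radii.* XS take $\theta_n(s)=\psi_n(s)$ and $\kappa_n(s)=\gamma_n(s/2)$. The approximations with these errors can share shocks when their units are at distance $s$, and Example 2 shows that normality can then fail. The choice (2) is always valid, though we do not claim it is the smallest valid choice. Whenever the printed sequences do have the approximation properties, Theorem 1 allows them unchanged. The remark after Lemma 1 gives a standard case in which a fixed shift suffices.

Examples 1(c) and 1(d) show that Assumptions S(a) and S(c) also address failures of the printed statement.

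## 6 Conclusion

Once the scores are approximated locally, asymptotic normality follows from one covariance inequality. Letting the radius vary with the summand removes the need for $\psi$-dependence and for the fourth-order analysis. Lemmas 2 and 3 do not involve the DID structure, so they apply to other averages of approximately local functions of independent shocks.

## Appendix A: Proofs of Results

### Proof of Proposition 1

By Assumptions 2 and 3, $\mathbb E[Y_{i2}(0,g)-Y_{i1}\mid I_{1i}=1]=\mu_{0i}$. Hence $\tau_i=\mu_{1i}-\mu_{0i}$. The residuals

$$
e_{di}=I_{di}(\Delta Y_i-\mu_{di})
$$

have mean zero, so (1) gives $\mathbb E\Psi_i(\pi,\mu)=\tau_i\,\mathbb Eb_i$. ∎

### Proof of Theorem 1

We need one definition and three lemmas.

**Definition 1.** Let independent shocks be attached to the units. For $s\in\{0,1,\dots,\infty\}$, let $\mathcal F_i^s$ be generated by the shocks at distance **less than** $s/2$ from $i$. Let $\theta\ge0$, with the convention $\theta(\infty)=0$. A family $(Z_i)_{i\in\mathcal M_n}$ is *$\theta$-local* if $\|Z_i\|_p\le C$ and, for all $i$ and $s$, some $\mathcal F_i^s$-measurable $Z_i'$ satisfies

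$$
\|Z_i-Z_i'\|_1\le C\,\theta(s)^{1-1/p}.
$$

**Lemma 1 (Locality).** *Under Assumptions 1, 4, 5 and S:*

*(a) the variables $Z_i=\Psi_i(\pi,\mu)-\mathbb E\Psi_i(\pi,\mu)$ are $\theta_n$-local for the shocks $\omega_j$;*

*(b) given $\boldsymbol D$, the residuals $e_{di}$ are $\kappa_n$-local for the shocks $\varepsilon_j$, with a constant that does not depend on $\boldsymbol D$.*

*Proof.* By Assumption 5 the $\mu_{di}$ and $a_{di}$ are bounded, and the moment bounds follow. Where the coefficient is at least one, use the approximation $0$. For $s=\infty$, let $r\to\infty$ in Assumption 4. This shows that $D_i$, and then $\Delta Y_i$, is almost surely determined by the shocks in the component of $i$; the same argument applies given $\boldsymbol D$.

In the remaining cases of (b), replace $\Delta Y_i$ by $h_i^{(s-1)/2}(\boldsymbol D,\boldsymbol\varepsilon)$. The error is at most $2\kappa_n(s)\le2\kappa_n(s)^{1-1/p}$.

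In the remaining cases of (a), put $r=(s-1)/4\ge K$, so that $\theta_n(s)=\psi_n(2r)<1$. Write $Z_i=\alpha_i(\boldsymbol D)\Delta Y_i+\beta_i(\boldsymbol D)$, where $\alpha_i,\beta_i$ are bounded functions of the treatments in $\mathcal N(i,K)$. With $\boldsymbol D'=(D_j^r)_{j=1}^n$, set

$$
Z_i'=\alpha_i(\boldsymbol D')\,h_i^r(\boldsymbol D',\boldsymbol\varepsilon)+\beta_i(\boldsymbol D').
$$

This involves only shocks within distance $2r<s/2$ of $i$. The event $E$ that $\boldsymbol D$ and $\boldsymbol D'$ differ on $\mathcal N(i,K)$ has probability at most $n(i,K)\eta_n(r)\le\theta_n(s)$. Hölder's inequality and Assumption 4 give

$$
\begin{aligned}
\|Z_i-Z_i'\|_1&\le C\,\mathbb E[(1+|\Delta Y_i|)\mathbf 1_E]+C\,\mathbb E|\Delta Y_i-h_i^r(\boldsymbol D',\boldsymbol\varepsilon)|\\
&\le C\,\mathbb P(E)^{1-1/p}+C\big[2\gamma_n(r)+\Lambda_n(i,r)\,n(i,r)\,\eta_n(r)\big]\le C\,\theta_n(s)^{1-1/p}.\qquad∎
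\end{aligned}
$$

The next lemma is the main step. We write $\operatorname{Cov}(U,V)=\mathbb EUV-\mathbb EU\,\mathbb EV$ also for complex $V$.

**Lemma 2 (Covariance Inequality).** *Let $(Z_i)$ be $\theta$-local. Take either*

- *$U=Z_i$, with $H=\{i\}$ and $q=2$; or*
- *$U=Z_iZ_j$ or $U=|Z_i|Z_j$, with $H=\{i,j\}$ and $q=3$.*

*Then for every $J\subseteq\mathcal M_n$ and every Lipschitz $f:\mathbb R\to\mathbb C$,*

$$
\Big|\operatorname{Cov}\Big(U,\ f\Big(\sum_{k\in J}Z_k\Big)\Big)\Big|\le C\operatorname{Lip}(f)\sum_{k\in J}\theta\big(\ell(k,H)\big)^{1-q/p}.
$$

*Proof.* Let $Z_k^s=\mathbb E[Z_k\mid\mathcal F_k^s]$. Conditional expectation is a contraction, so $\|Z_k^s\|_p\le C$ and $\|Z_k-Z_k^s\|_1\le2\|Z_k-Z_k'\|_1\le C\theta(s)^{1-1/p}$. Interpolating between $L^1$ and $L^p$ gives $\|Z_k-Z_k^s\|_a\le C\theta(s)^{1/a-1/p}$ for $1\le a<p$. Hölder's inequality with $1/a=1-(q-1)/p$ then yields

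$$
\mathbb E|B\,(Z_k-Z_k^s)|\le C\,\|B\|_{p/(q-1)}\,\theta(s)^{1-q/p}\quad\text{for any random variable }B.\tag{5}
$$

Assume $\operatorname{Lip}(f)\le1$. Label the elements of $J$ as $1,\dots,N$ so that the distances $s_k=\ell(k,H)$ are nonincreasing, and set

$$
T_k=\sum_{l=1}^kZ_l^{s_l},\qquad F_k=f(T_k)-f(T_{k-1}),\qquad T_0=0.
$$

Replacing $\sum_{k\in J}Z_k$ by $T_N$ changes the covariance by at most $\sum_{k\in J}\mathbb E|(U-\mathbb EU)(Z_k-Z_k^{s_k})|$. By (5) this is within the claimed bound. Since $f(T_N)=f(0)+\sum_{k\in J}F_k$, it remains to bound each $\operatorname{Cov}(U,F_k)$.

Fix $k$, write $s=s_k$, and form $U^s$ from $U$ by replacing $Z_i,Z_j$ with $Z_i^s,Z_j^s$. A shock entering both $U^s$ and some $Z_l^{s_l}$ with $l\le k$ would force

$$
s_l=\ell(l,H)<s_l/2+s_k/2\le s_l,
$$

which is impossible. So $U^s$ is independent of $F_k$, and

$$
|\operatorname{Cov}(U,F_k)|=\big|\mathbb E[(U-U^s)(F_k-\mathbb EF_k)]\big|\le C\,\theta(s_k)^{1-q/p}.
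$$

The last inequality is (5). It uses $\|F_k\|_p\le\|Z_k^s\|_p\le C$ and, when $q=3$, the bound $|U-U^s|\le|Z_i-Z_i^s||Z_j|+|Z_i^s||Z_j-Z_j^s|$. ∎

**Lemma 3 (Normal Limit).** *Let $(Z_i)$ be centered and $\theta_n$-local, with $\rho^2=\operatorname{Var}(\sum_iZ_i)\ge cn$. If (3) holds, then $S=\sum_iZ_i/\rho\xrightarrow{d}\mathbf N(0,1)$.*

*Proof.* Since $\mathcal F_i^s$ increases with $s$, we may replace $\theta_n$ by its running minimum and assume it is nonincreasing. Put

$$
\xi_i=Z_i/\rho,\qquad V_i=\sum_{j:\,\ell(i,j)\le v_n}\xi_j,\qquad S_i=S-V_i.
$$

Let $f(x)=e^{\mathrm itx}$, so that $|f'|,|f''|\le L=1+t^2$. Because $\mathbb E\xi_i=0$, expanding the right side verifies the identity

$$
\begin{aligned}
\mathbb E[\xi_if(S)]-\mathbb E[\xi_iS]\,\mathbb Ef'(S)
={}&\mathbb E\big[\xi_i\{f(S)-f(S_i)-V_if'(S)\}\big]\\
&+\operatorname{Cov}\big(\xi_iV_i,\ f'(S)\big)+\operatorname{Cov}\big(\xi_i,\ f(S_i)-S_i\,\mathbb Ef'(S)\big).
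\end{aligned}
$$

Lemma 2 applies to each of the three terms.

- By Taylor's formula and $\mathbb EV_i=0$, the first has modulus at most $L\,\mathbb E[|\xi_i|V_i^2]=L\sum_{j:\,\ell(i,j)\le v_n}\operatorname{Cov}(|\xi_i|\xi_j,V_i)$.
- The second equals $\sum_{j:\,\ell(i,j)\le v_n}\operatorname{Cov}(\xi_i\xi_j,f'(S))$.
- The third is the covariance of $\xi_i$ with a $2L$-Lipschitz function of $S_i$.

Sum over $i$ and use $\mathbb ES^2=1$ to get $|\mathbb E[Sf(S)-f'(S)]|\le CL\epsilon_n$, where

$$
\epsilon_n=\frac1{\rho^3}\sum_{i,j:\,\ell(i,j)\le v_n}\ \sum_k\theta_n\big(\ell(k,\{i,j\})\big)^{1-3/p}+\frac{n^2}{\rho^2}\,\theta_n(v_n)^{1-2/p}.
$$

We count the triples with $\ell(k,\{i,j\})=s<\infty$. At the cost of a factor $2$, assume $\ell(k,i)=s$. Then $j\in\mathcal N(i,v_n)\setminus\mathcal N(k,s-1)$. By Hölder's inequality the number of triples is at most

$$
2\sum_{i=1}^n|\mathcal N^\partial(i,s)|\max_{k\in\mathcal N^\partial(i,s)}|\mathcal N(i,v_n)\setminus\mathcal N(k,s-1)|\le2n\,c_n(s,v_n;1).
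$$

Hence $\epsilon_n\to0$ by (3) and $\rho^2\ge cn$.

For $\varphi(t)=\mathbb Ee^{\mathrm itS}$, our bound reads $|\varphi'(t)+t\varphi(t)|\le C(1+t^2)\epsilon_n$. So the derivative of $e^{t^2/2}\varphi(t)$ tends to zero uniformly on bounded intervals. Since $\varphi(0)=1$, we obtain $\varphi(t)\to e^{-t^2/2}$, and Lévy's theorem applies. ∎

*Proof of Theorem 1.* Take $Z_i$ as in Lemma 1, so that $\rho^2=m_n\sigma_n^2\ge cn$. By Proposition 1, Assumption 6(b) and $m_n\le n$,

$$
m_n(\hat\tau-\tau^*)=\sum_iZ_i+R_0+R_1+o_p(\sqrt n),\qquad R_d=\sum_i(\hat a_{di}-a_{di})\,e_{di}.
$$

Lemmas 1(a) and 3 give $\sum_iZ_i/\rho\xrightarrow{d}\mathbf N(0,1)$. By Slutsky's lemma it suffices to show $R_d=o_p(\sqrt n)$. For the original score $R_1=0$, so only $d=0$ arises.

Let $u_i=|\hat a_{di}-a_{di}|$. The weights are Lipschitz in the propensities on $[c,1-c]$, so $u_i\le C$ and $\sum_iu_i^2=o_p(n)$. Given $\boldsymbol D$, the weights are constants, and the $e_{di}$ are centered and $\kappa_n$-local. Apply Lemma 2 conditionally, with $J=\{k\}$ and $f(x)=x$, and then the Cauchy–Schwarz inequality:

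$$
\begin{aligned}
\mathbb E[R_d^2\mid\boldsymbol D]&\le C\sum_{i,k}u_iu_k\,\kappa_n(\ell(i,k))^{1-2/p}
\le C\sum_{s\ge0}\kappa_n(s)^{1-2/p}\sum_iu_i\,|\mathcal N^\partial(i,s)|\\
&\le Cn\Big(\frac1n\sum_iu_i^2\Big)^{1/2}\sum_{s\ge0}\delta_n^\partial(s;2)^{1/2}\kappa_n(s)^{1-2/p}=o_p(n).
\end{aligned}
$$

The last step uses (4). The conditional Chebyshev inequality now gives $R_d=o_p(\sqrt n)$. Formula (2) entered only through Lemma 1, which proves the final sentence of the theorem. ∎

**Remark on Lemma 1.** Suppose $\boldsymbol\varepsilon$ is independent of $\boldsymbol\nu$ and $h_i$ depends on treatments only through $(D_i,G_i)$. On $\{I_{di}=1\}$ we then have $\Delta Y_i=h_i(\boldsymbol d,\boldsymbol\varepsilon)$ for one fixed assignment $\boldsymbol d$ of positive probability. Approximate this by $h_i^r(\boldsymbol d,\boldsymbol\varepsilon)$, and use $\boldsymbol D'$ only in the indicators. The same error bound holds, and only shocks within distance $r+K$ enter. One may therefore take $\theta_n(s)=\psi_n(s-2K-1)$ for $s>2K$.

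## Appendix B: Counterexamples to the Printed Statement

Nothing in this appendix is used in the proof. Each example satisfies Assumptions 1–7 and 9 of XS as printed. Their argument does not use the neural network architecture, so we specify the first stage directly. Throughout, $m_n=n$, $Y_{i1}=0$, and the $D_i$ are independent fair coins, so that $\eta_n=0$. Unless stated otherwise, the $\varepsilon_i$ are independent standard normals, independent of $\boldsymbol D$, and the first stage equals the truth.

**Example 1.** Let the network consist of disjoint pairs $\{i,i'\}$, with $G_i=D_{i'}$ and hence $\pi_{di}=1/4$. The dependence conditions hold because every component has two units. Consider the original estimator, whose weight $W_i=I_{1i}-I_{0i}/3$ has mean $1/6$.

(a) *Centering.* If $Y_{i2}=D_i+\varepsilon_i$, then $\tau^{DATT}(g)=1$, but $\hat\tau\to1/4$ in probability. By the Cauchy–Schwarz inequality, every mean-square consistent first stage with $\hat\pi$ bounded away from one gives the same limit.

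(b) *The printed Assumption 6(c).* Let $Y_{i2}=\varepsilon_i$ and $\hat\mu_{di}=n^{-1/4}$. Both targets are zero. The printed remainder is $n^{-1/4}$ times a centered average, so it is $O_p(n^{-3/4})$. Yet $\hat\tau=n^{-1}\sum_iW_i(\varepsilon_i-n^{-1/4})$, and $n^{1/4}\hat\tau\to-1/6$ in probability.

(c) *Dependent shocks.* Let $Y_{i2}=\varepsilon_i$, where all $\varepsilon_i$ equal one random sign $\varepsilon$. Then $\hat\tau\to\varepsilon/6$ in probability and $\sigma_n^2/n\to1/36$. The standardized estimator converges to $\varepsilon$.

(d) *The conditional mean.* Instead take $G_i$ constant and $Y_{i2}=\varepsilon_i+2D_{i'}-1$; XS allow misspecified exposures. Then $\pi_{di}=1/2$ and $\mu_{di}=\tau_i=0$. Choose $\hat\pi_{1i}/(1-\hat\pi_{1i})=1+n^{-1/4}(2D_{i'}-1)$. Since $\mathbb E[(1-D_i)(2D_{i'}-1)Y_{i2}]=1/2$, we get $n^{1/4}\hat\tau\to-1/2$ in probability.

**Example 2 (The printed radii).** Let $n=w^8$ for integers $w\to\infty$, and let the network consist of $w^5$ disjoint stars with $w^3$ units each. Take $G_i$ constant and $K=0$. The hub of star $a$ carries an additional independent shock $\zeta_a$, equal to each of $\pm w$ with probability $w^{-5}/2$ and to $0$ otherwise. For $i$ in star $a$, put

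$$
Y_{i2}=\varepsilon_i+D_i\zeta_a.
$$

Both targets are zero. Since $\mathbb E|\zeta_a|^5=1$, Assumptions 1–6 and S hold with $p=5$ and $\gamma_n(r)=w^{-4}\mathbf 1\{r<1\}$.

The printed coefficients $\psi_n(s)=\gamma_n(s/2)$ vanish for $s\ge2$. The mean degree is below $2$, so for $s\le1$ and $k=1,2$ the density measures of XS satisfy $c_n(s,v;k)\le2w^{3k}=o(n^{k/2})$. Also

$$
\delta_n^\partial(1;2)^{1/2}\,\gamma_n(1/2)^{3/5}\le w^{3/2-12/5}\to0.
$$

Thus their Assumption 7 holds in full.

If $N_a$ is the number of treated units in star $a$, the original estimator satisfies

$$
\sqrt n\,\hat\tau=\frac1{\sqrt n}\sum_i(2D_i-1)\varepsilon_i+\sum_a\frac{\zeta_a}{w}\,\frac{N_a}{w^3}.
$$

The first term is standard normal and independent of the second. Replacing each $N_a/w^3$ by $1/2$ changes the second by $O(w^{-3/2})$ in $L^2$. It therefore converges in law to $(P-P')/2$, where $P$ and $P'$ are independent Poisson variables of mean $1/2$. Hence $\sigma_n^2\to5/4$, while the limit of $\sqrt n\,\hat\tau$ has fourth cumulant $1/16$ and is not normal.
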